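# Differentially Private Release of Many Weighted Average Treatment Effects with an Unknown Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational studies often report treatment effects for many target populations, all computed from one estimated propensity score. A single record can then influence every reported number. We determine, up to logarithmic factors, the worst-case accuracy of such a release under $(\epsilon,\delta)$-differential privacy. We assume binary outcomes, overlap, and a propensity score in a known class that produces at most $e^H$ patterns on $n$ points. The outcome regressions and the covariate distribution are unrestricted. For any finite family of populations, the size-weighted root mean squared error is bounded by the optimal private error with a *known* propensity score, plus $H/n$, up to logarithmic factors. The term $H/n$ is necessary for some classes even without privacy. When there are more than $n\epsilon$ populations, the logarithmic factors involve the number of distinct covariate profiles. We also construct simultaneous confidence intervals from estimates whose maximum error is nearly optimal for up to $n\epsilon$ populations. The estimators are explicit, but we do not give efficient algorithms for them.

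*Keywords:* Causal; Minimax; Privacy; Propensity; Sensitivity; Subgroup.

## 1 Introduction

Causal studies of confidential data rarely stop at one number. An evaluation of a job training program may report effects by region, for each possible eligibility cutoff, and for the client mix of each agency that might adopt the program. Each is a weighted average treatment effect (WATE). A data steward who requires differential privacy must protect all of them with one privacy budget.

When the propensity score is known, these estimates are ratios of sample averages. There is a mature theory for releasing many averages. It uses correlated noise to exploit the relations among them, and can be far more accurate than dividing the budget (Nikolov, Talwar and Zhang, 2013; Nikolov, 2015; Edmonds, Nikolov and Ullman, 2020). The theory does not apply to estimated propensity scores. As Guha and Reiter (2024) point out, one record can alter the fitted model and with it every weight. They therefore use a constant bound on the sensitivity and reduce it by subsampling and aggregation.

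Other work on private observational studies mostly treats one effect at a time. Lee et al. (2019) and Ohnishi and Awan (2024) fit the propensity model privately, at a cost that grows with its dimension. Lebeda et al. (2025) average nuisance models fitted on many small folds. Stewardson, White and Groce (2026) use propensity score blocking. Kormos and van der Vaart (2026) study doubly robust inference from individually perturbed records. Asiaee and Aryan (2026) support several estimands through synthetic data. To our knowledge, the optimal accuracy for a general family of WATEs has not been determined.

In this article, we show that the cost of privacy and the cost of an unknown propensity score add. Under overlap, for a propensity class of complexity $H$ and with no outcome model, we attain the size-weighted root mean squared error

$$
n^{-1/2}+H/n+W
$$

under $(\epsilon,\delta)$-differential privacy, up to the logarithmic factors in Theorem 3.4. Here $W$ is an explicit function of $n\epsilon$ and the target populations, and does not involve the propensity class. The term $W$ is unavoidable for every family, even in a randomized experiment. For example, take up to $n\epsilon$ populations that are disjoint, nested, or localized by a Gaussian kernel, and a logistic model with $p$ coefficients. All the effects can then be released with size-weighted error $n^{-1/2}+p/n+1/(n\epsilon)$, up to logarithms.

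The main step is a vector of estimates whose Euclidean sensitivity is $O(\log n/n)$ on all data sets, whatever the number of populations and the propensity class. Several ingredients have precedents. Without privacy, second-order error under a single nuisance model appears in Wang and Shah (2024) and Gu et al. (2026). Asi, Duchi and Talwar (2025) and Brown et al. (2026) release one parameter of a larger model; the latter work with optimal values of a loss, as we do. Our passage from scalars to vectors is the Gaussian averaging behind the little Grothendieck inequality (see Pisier, 2012). Our multiscale noise and projection step follow Nikolov, Talwar and Zhang (2013).

Section 2 reviews WATEs and differential privacy. Section 3 presents the estimators with upper and lower bounds. Section 4 illustrates them for logistic models, and Section 5 discusses limitations. The longer proofs are in the Appendix.

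## 2 Review of Causal Inference and Differential Privacy

### 2.1 Overview of WATEs for Many Target Populations

The data $D=(O_1,\dots,O_n)$ are independent copies of $O=(X,Z,Y)$, with covariates $X$, treatment $Z\in\{0,1\}$ and outcome $Y\in\{0,1\}$. Write $e(x)=P(Z=1\mid X=x)$ and $\mu_z(x)=E[Y\mid X=x,Z=z]$. Under SUTVA and strong ignorability, $\mu_1-\mu_0$ is the conditional treatment effect.

Fix $0<a<1/2$ and a positive, three times continuously differentiable function $\phi$ on $[a,1-a]$. Fix also known functions $t_1,\dots,t_k$ of $x$ with values in $[0,1]$. We call $t(x)=(t_1(x),\dots,t_k(x))$ the *profile* of $x$. The $j$th WATE (Hirano, Imbens and Ridder, 2003; Li, Morgan and Zaslavsky, 2018) is $\tau_j=\psi_j/\nu_j$, with $0/0=0$, where

$$
\psi_j=E\big[t_j(X)\phi(e(X))\{\mu_1(X)-\mu_0(X)\}\big],\qquad \nu_j=E\big[t_j(X)\phi(e(X))\big].
$$

The choices $\phi(p)=1$, $p$, $1-p$ and $p(1-p)$ give the ATE, ATT, ATC and overlap effect within population $j$.

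Let $\mathcal E$ be a known countable class of functions with values in $[a,1-a]$. Let $n\ge8$ and $\log n\le H\le n$. We assume the following.

**(A1)** On any $n$ covariate values, the members of $\mathcal E$ have at most $\exp(H)$ distinct restrictions.

**(A2)** The propensity score satisfies $a\le e\le1-a$ and $\inf_{e^*\in\mathcal E}E|e(X)-e^*(X)|\le H/n$.

Let $\mathcal P$ be the set of all laws satisfying (A2). The tolerance in (A2) lets us discretize continuous models, as in Section 4.

Effects in very small populations cannot be estimated accurately, so we weight each error by $\nu_j$. Given positive weights $\omega_j$ summing to one, put $\|y\|_\omega^2=\sum_j\omega_jy_j^2$. We use the risks

$$
\mathcal R_\omega(\tilde\tau)=\Big\{E\sum_j\omega_j\nu_j^2(\tilde\tau_j-\tau_j)^2\Big\}^{1/2},\qquad
\mathcal R_{\max}(\tilde\tau)=\Big\{E\max_j\nu_j^2(\tilde\tau_j-\tau_j)^2\Big\}^{1/2}.
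$$

Throughout, $C$ and $c_*$ are positive constants that depend at most on $a$ and $\phi$ and may change from line to line.

Given estimates $\tilde\psi_j$ and $\tilde\nu_j$, let $\tilde\tau_j$ be their ratio truncated to $[-1,1]$, or zero if $\tilde\nu_j\le0$. Then

$$
\nu_j|\tilde\tau_j-\tau_j|\le4\big(|\tilde\psi_j-\psi_j|+|\tilde\nu_j-\nu_j|\big).\tag{1}
$$

This is immediate if $|\tilde\nu_j-\nu_j|\ge\nu_j/2$. Otherwise, write the error of the ratio as $\{\tilde\psi_j-\psi_j-\tau_j(\tilde\nu_j-\nu_j)\}/\tilde\nu_j$.

Let $\bar\mu_0,\bar\mu_1$ be any fixed functions with values in $[0,1]$; both may be zero. For $o=(x,z,y)$, define the augmented weighting scores

$$
\begin{aligned}
g^\nu(o,p)&=\phi(p)+\phi'(p)(z-p),\\
g^\psi(o,p)&=g^\nu(o,p)\{\bar\mu_1(x)-\bar\mu_0(x)\}+\phi(p)\Big\{\frac{z(y-\bar\mu_1(x))}{p}-\frac{(1-z)(y-\bar\mu_0(x))}{1-p}\Big\}.
\end{aligned}
$$

They and their first two derivatives in $p$ are bounded by a constant $G_0$. Write $\mathbb P_n$ for the sample average. An analyst who knew $e$ could use the unbiased estimators

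$$
\hat\psi^{\rm or}=\mathbb P_n\,t(X)g^\psi(O,e(X)),\qquad \hat\nu^{\rm or}=\mathbb P_n\,t(X)g^\nu(O,e(X)).
$$

For a score $g$, put $f_g(x)=E[\partial_pg(O,e(X))\mid X=x]$. Direct calculation gives

$$
f_{g^\nu}=0,\qquad \|f_{g^\psi}\|_{L^2}\le C\Delta_\mu,\qquad\text{where }\Delta_\mu=\textstyle\sum_z\|\mu_z-\bar\mu_z\|_{L^2}\le2.\tag{2}
$$

### 2.2 Overview of Differential Privacy

Two data sets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $P(\mathcal A(D)\in S)\le\exp(\epsilon)P(\mathcal A(D')\in S)+\delta$ for all neighbors $D,D'$ and all events $S$. The *global sensitivity* of a statistic is its largest change between neighbors.

We use three facts from Dwork and Roth (2014). Privacy parameters add under composition. Post-processing preserves privacy. Finally, for $\epsilon<1$, a statistic with Euclidean sensitivity $s$ becomes $(\epsilon,\delta)$-DP on adding isotropic Gaussian noise with standard deviation exceeding $s\{2\log(1.25/\delta)\}^{1/2}/\epsilon$.

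We take $1/n\le\epsilon\le1$ and $0<\delta\le\epsilon$ throughout, and write $N=n\epsilon$.

## 3 Differentially Private Estimation of Many WATEs

We proceed in three steps: (i) approximate one oracle average by a statistic with small global sensitivity, (ii) combine such statistics into a vector with small Euclidean sensitivity, and (iii) add noise shaped to the target populations.

Call a score $g$ *regular* if $|g|\le1$, $|\partial_pg|\le1$, and $\partial_pg$ is 1-Lipschitz in $p\in[a,1-a]$. Constant multiples of regular scores are handled by rescaling.

We first turn the treatment into a symmetric observation on the circle. Draw independent $\eta_i$ with density $(1+\cos\eta)/(2\pi)$, and put $\vartheta_i=\eta_i+\pi Z_i/2$ modulo $2\pi$. Let $\gamma(p)=\arctan\{p/(1-p)\}$. Given $X_i=x$, the density of $\vartheta_i$ is

$$
\frac{1+\{1-e(x)\}\cos\vartheta+e(x)\sin\vartheta}{2\pi}=\frac{1+\rho(x)\cos\{\vartheta-\gamma(e(x))\}}{2\pi},\qquad\rho(x)\ge2^{-1/2}.\tag{3}
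$$

Put $\mathcal C=\{\gamma\circ e^*:e^*\in\mathcal E\}$, and define $h$ by $h(o,\gamma(p))=g(o,p)$. The inverse of $\gamma$ has derivative $1/(1+\sin2c)$. Hence the derivative $h'$ in the angle is bounded by 1 and is 3-Lipschitz. Let $\mathcal W$ be the set of finite sums of members of $\mathcal C$ and their negatives. Let $\ell(w)$ be the smallest number of terms in such a sum for $w$, with $\ell(0)=0$.

Assign each unit to fold 0 or fold 1 by a fair coin. Let $\mathbb P_0$ and $\mathbb P_1$ denote $2/n$ times the sum over the respective fold. Inside these sums, functions of $x$ are evaluated at $X_i$. Put $J=\lceil\log_2n\rceil$, and let $\Lambda,\Lambda'$ be large absolute constants. For a vector $v$ of $n$ angles, define

$$
U(v)=\max\sum_{j=1}^J\Big\{\mathbb P_0[h'(O,c_j)\sin(w_j-w_{j+1})]+\Lambda\mathbb P_1\cos(v-w_j)+\Lambda\mathbb P_0\cos(\vartheta-c_j)-\Lambda^2\frac{H\ell(w_j)}{n}\Big\}.\tag{4}
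$$

The maximum is over $w_1,\dots,w_J\in\mathcal W$ and $c_1,\dots,c_J\in\mathcal C$, with $w_{J+1}=0$. It is attained, because only bounded lengths matter and (A1) then leaves finitely many values. Next set

$$
\begin{aligned}
M(c)&=\mathbb P_0h(O,c)+\tfrac12\{U(\vartheta-c)-U(c-\vartheta)\},\\
T&=\max_{c\in\mathcal C}\{M(c)+\Lambda'J\,\mathbb P_0\cos(\vartheta-c)\}-\max_{c\in\mathcal C}\Lambda'J\,\mathbb P_0\cos(\vartheta-c).
\end{aligned}\tag{5}
$$

Finally, let $F_g(D)$ be the expectation of $T$ over the coins and the $\eta_i$.

The correction term in $M(c)$ is odd in the residual $\vartheta-c$, so by (3) it has mean zero at the true $c$. Changing $c$ shifts the residual, and the maximization absorbs this by shifting every $w_j$. Among the data terms, only the last sine changes, and this cancels the first-order change in $\mathbb P_0h(O,c)$. The chain of $J$ terms forces $w_J$ to be small and $c_J$ to be accurate, which the cancellation requires.

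**Lemma 3.1.** *For every regular $g$, the global sensitivity of $F_g$ is at most $C\log n/n$. Under (A1) and (A2),*

$$
\big\|F_g-\mathbb P_ng(O,e(X))\big\|_{L^2}\le C\Big(\frac{\|f_g\|_{L^2}}{\sqrt n}+\frac{H\log n}{n}\Big).\tag{6}
$$

The proof is in the Appendix. Applying the lemma coordinate by coordinate could inflate the Euclidean sensitivity by $\sqrt k$, since $F_g$ is not linear in $g$ and one record may move every coordinate. Averaging over random directions avoids this loss.

**Theorem 3.2.** *Let $g$ be regular, and let $B$ map the covariates into the unit ball of a Euclidean space of any finite dimension. There is a vector statistic $V_{g,B}$ with global sensitivity at most $C\log n/n$ such that, under (A1) and (A2),*

$$
\Big\{E\big\|V_{g,B}-\mathbb P_nB(X)g(O,e(X))\big\|^2\Big\}^{1/2}\le C\Big(\frac{\|f_g\|_{L^2}}{\sqrt n}+\frac{H\log n}{n}\Big).
$$

**Proof.** For a standard Gaussian vector $u$, let

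$$
g_u(o,p)=\|B(x)\|\operatorname{sign}\langle u,B(x)\rangle\,g(o,p),\qquad V_{g,B}=\sqrt{\pi/2}\;E_u[u\,F_{g_u}].
$$

Each $g_u$ is regular, and $|f_{g_u}|\le|f_g|$. Rotation invariance gives $\sqrt{\pi/2}\,E_u[u\,g_u(o,p)]=B(x)g(o,p)$. The coordinates of $u$ are orthonormal random variables, so Bessel's inequality gives

$$
\|E_u[u\,\varphi(u)]\|^2\le E_u\varphi(u)^2
$$

for every square integrable $\varphi$. Take $\varphi(u)=F_{g_u}(D)-F_{g_u}(D')$ to bound the sensitivity. For the error, take $\varphi(u)=F_{g_u}(D)-\mathbb P_ng_u(O,e(X))$, average over $D$, and apply (6). ∎

We now shape the noise. In $(\mathbb R^k,\|\cdot\|_\omega)$, define the Kolmogorov widths of the profiles and the resulting privacy cost:

$$
d_s=\min_{\dim\mathcal V\le s}\ \sup_x\operatorname{dist}(t(x),\mathcal V),\qquad W=\frac1N\max_{1\le s\le N}\sqrt s\,d_{s-1}.\tag{7}
$$

The minimum is over linear subspaces. In particular, $d_0=\sup_x\|t(x)\|_\omega\le1$.

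Let $S=\lfloor\log_2N\rfloor$. For $0\le l\le S$, let $\mathcal V_l$ attain $d_{2^l-1}$. For $1\le l\le S$, let $\Pi_l$ project onto the part of $\mathcal V_0+\dots+\mathcal V_l$ orthogonal to $\mathcal V_0+\dots+\mathcal V_{l-1}$. Let $\Pi_{S+1}=I-\sum_{l\le S}\Pi_l$. With $r_l=d_{2^{l-1}-1}$, we have

$$
\|\Pi_lt(x)\|_\omega\le r_l,\qquad 2^{l-1}r_l^2\le(NW)^2\qquad(1\le l\le S+1).\tag{8}
$$

The rank of $\Pi_l$ is at most $2^l$ for $l\le S$, and also for $l=S+1$ when $k\le N$. Define

$$
\lambda_l=\min\{d_0,\sqrt{S+1}\,r_l\},\qquad B(x)=\sum_l\Pi_lt(x)/\lambda_l,\qquad R=\sum_l\lambda_l\Pi_l,\tag{9}
$$

omitting terms with $\lambda_l=0$. Then $t(x)=RB(x)$ and $\|R\|_{\rm op}\le d_0$. Also $\|B(x)\|_\omega^2\le2$, because $\lambda_l^{-2}\le d_0^{-2}+\{(S+1)r_l^2\}^{-1}$.

> **Algorithm 1: Differentially private release of $k$ WATEs**
>
> 1. Compute $B$ and $R$ from (9). This step does not use the data.
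> 2. For each $g\in\{g^\psi,g^\nu\}$, compute $y=R(V_{g,B}+\sigma u)$. Here $u$ is a fresh standard Gaussian vector of $(\mathbb R^k,\|\cdot\|_\omega)$, and $\sigma=C\log n\,\{\log(2/\delta)\}^{1/2}/N$.
> 3. If $k>N$, replace the component $\Pi_{S+1}y$ by its nearest point in $\mathcal K$, the closed convex hull of the vectors $\pm G_0\Pi_{S+1}t(x)$.
> 4. Call the two resulting vectors $\tilde\psi$ and $\tilde\nu$. Return them and the truncated ratios $\tilde\tau_j$.

**Theorem 3.3.** *If the constant in $\sigma$ is large enough, Algorithm 1 is $(\epsilon,\delta)$-DP. This requires no assumption on the data.*

**Proof.** By Theorem 3.2, each of the two noisy vectors in Step 2 is $(\epsilon/2,\delta/2)$-DP. The remaining operations are post-processing. ∎

### 3.1 Theoretical Study of the DP WATEs

Put $Q=1$ if $k\le N$. Otherwise, let $Q$ be the number of distinct profiles $t(x)$, assumed finite. It is always finite when the $t_j$ are indicators. Let

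$$
L=(\log n)^2\{\log(2/\delta)\}^{1/2}\{\log(2Q)\}^{1/4}.
$$

**Theorem 3.4.** *Under (A1) and (A2), Algorithm 1 satisfies*

$$
\big\{E\|\tilde\psi-\hat\psi^{\rm or}\|_\omega^2+E\|\tilde\nu-\hat\nu^{\rm or}\|_\omega^2\big\}^{1/2}\le C\Big(\frac{d_0\Delta_\mu}{\sqrt n}+\frac{d_0H\log n}{n}+LW\Big).\tag{10}
$$

*Consequently,*

$$
\sup_{P\in\mathcal P}\mathcal R_\omega(\tilde\tau)\le C\Big(\frac{d_0}{\sqrt n}+\frac{d_0H\log n}{n}+LW\Big).\tag{11}
$$

Each term in (11) is needed, apart from the logarithms.

**Theorem 3.5.** *Fix any $t_1,\dots,t_k$ and $\omega$.*

*(i) Fix any propensity score with values in $[a,1-a]$. Every $(\epsilon,\delta)$-DP estimator has $\mathcal R_\omega\ge c_*(d_0/\sqrt n+W)$ under some law with that propensity score.*

*(ii) After adjoining binary covariates on which the $t_j$ do not depend, there is a class of logistic propensity scores satisfying (A1) for which every estimator, private or not, has $\sup_{\mathcal P}\mathcal R_\omega\ge c_*d_0H/n$.*

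Both proofs are in the Appendix. To state their joint consequence, let $\mathcal R^*(\mathcal E)$ be the minimax value of $\mathcal R_\omega$ over $\mathcal P$ among $(\epsilon,\delta)$-DP estimators. Let $\mathcal R^*(e)$ be the same quantity when the propensity score is known to equal $e\in\mathcal E$. Then

$$
\mathcal R^*(e)\ \le\ \mathcal R^*(\mathcal E)\ \le\ C\Big\{L\,\mathcal R^*(e)+\frac{d_0H\log n}{n}\Big\}.
$$

Thus $H$ is multiplied neither by $1/\epsilon$ nor by any function of the number of populations.

Bound (10) gives more when the fixed functions $\bar\mu_z$ approach $\mu_z$ in $L^2$, however slowly. If also $H\log n=o(\sqrt n)$ and $LW=o(n^{-1/2})$, the private vectors agree with the non-private oracle vectors to $o_p(n^{-1/2})$ in $\|\cdot\|_\omega$.

### 3.2 Simultaneous Interval Estimates

For the maximum error, normalize so that $\sup_{j,x}t_j(x)=1$. The relevant measure of the family is its factorization norm (see Matoušek, Nikolov and Talwar, 2020),

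$$
\Gamma=\min\Big\{\max_j\Sigma_{jj}^{1/2}:\ \Sigma\succeq t(x)t(x)^\top\text{ for all }x\Big\}.\tag{12}
$$

Take a minimizing $\Sigma$. In this subsection, let $R=\Sigma^{1/2}$ and $B(x)=R^+t(x)$, where $R^+$ is the pseudoinverse. Then $t(x)=RB(x)$ and $\|B(x)\|_2\le1$, and the rows of $R$ have norm at most $\Gamma$.

Using $RV_{g,B}$ directly could multiply the statistical error by $\Gamma$. We therefore reconcile it with the coordinatewise estimates $F=(F_{t_1g},\dots,F_{t_kg})$. With $q=\max(2,\log k)$, let

$$
\hat y=\arg\min_y\big\{\|y-V_{g,B}\|_2^2+\|Ry-F\|_q^2\big\}.\tag{13}
$$

Release $R(\hat y+\sigma\sqrt q\,u)$, with $u\sim N(0,I_k)$ and $\sigma$ as in Algorithm 1 with a large enough constant. Doing this for $g^\psi$ and $g^\nu$ gives $\tilde\psi$ and $\tilde\nu$. For $0<\alpha\le1/2$, put

$$
\beta_\alpha=C\log n\Big\{\sqrt{\frac{\log(2k/\alpha)}{n}}+\frac Hn+\frac{\Gamma\log(2k/\alpha)\sqrt{\log(2/\delta)}}{n\epsilon}\Big\}.
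$$

**Theorem 3.6.** *This release is $(\epsilon,\delta)$-DP, and the following statements hold.*

*(i) Under (A1) and (A2), with probability at least $1-\alpha$, each of the $k$ intervals*

$$
\{\tau\in[-1,1]:|\tilde\psi_j-\tau\tilde\nu_j|\le2\beta_\alpha\}
$$

*contains its $\tau_j$ and has length at most $8\beta_\alpha/\nu_j$. Moreover, $\mathcal R_{\max}(\tilde\tau)\le C\beta_{1/2}$.*

*(ii) If $k\le n\epsilon$, every $(\epsilon,\delta)$-DP estimator has worst-case risk*

$$
\mathcal R_{\max}\ge c_*\Big(\frac1{\sqrt n}+\frac{\Gamma}{n\epsilon\log n}\Big),
$$

*even when the propensity score is known. For the class in Theorem 3.5(ii), the worst-case risk is also at least $c_*H/n$.*

## 4 Illustration with Logistic Propensity Scores

Suppose that $e$ is a logistic regression with $p$ coefficients, truncated to $[a,1-a]$. The covariates and coefficients need not be bounded. Form $\mathcal E$ by using rational coefficients and rounding the scores to $n+1$ equally spaced values in $[a,1-a]$. Then (A2) holds by dominated convergence.

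On $n$ units, the rounded scores are determined by $n^2$ linear inequalities in the coefficients. By Sauer's lemma there are at most $(n^2+1)^p$ patterns. We may therefore take $H=3p\log n$, provided this is at most $n$. If only $s$ coefficients are nonzero, we may take $H=s\log p+3s\log n$.

| Target populations | Bound on $\Gamma$ | Reason |
|---|---|---|
| Disjoint subgroups | $1$ | Take $\Sigma=I$ |
| Nested eligibility cutoffs | $O(\log 2k)$ | Decompose into dyadic intervals |
| $t_j(x)=\exp(-\lVert x-x_j\rVert^2/b^2)$, any dimension and bandwidth | $1$ | Take the Gram matrix of the $x_j$ |
| Arbitrary | $\sqrt k$ | Take $\Sigma=kI$ |

For the first three families, Theorem 3.6 gives maximum size-weighted error

$$
n^{-1/2}+p/n+1/(n\epsilon),
$$

up to logarithms in $n$, $k$ and $1/\delta$. This is nearly root-$n$ whenever $p\le\sqrt n$ and $\epsilon\ge n^{-1/2}$. In the third family, every person contributes to every population, so parallel composition is unavailable.

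For comparison, the method of Guha and Reiter (2024) fits the logistic model within each block, so it can use at most $n/p$ blocks. Its Laplace noise then has scale at least $2p/(n\epsilon)$ for a single WATE. That method does give the stronger guarantee $\delta=0$.

## 5 Concluding Remarks

Under overlap and a correct propensity model, an observational study supports nearly the same private release of WATEs as a randomized experiment. The additional error is of order $H/n$, up to logarithms.

The results have three limitations. First, (4) is a large nonconvex optimization and the constants are not tuned. The theorems describe attainable accuracy and do not supply a practical procedure.

Second, $H/n$ is optimal over classes satisfying (A1), but particular classes may permit smaller error. The lower bound involving $\Gamma$ also requires $k\le n\epsilon$.

Third, our near-optimal algorithms need $\delta>0$. Adding Laplace noise to the statistics of Lemma 3.1 gives pure $\epsilon$-DP, with privacy error $O(k\log n/(n\epsilon))$ per population. This is nearly optimal for fixed $k$. We do not know whether the two costs add for every family under pure privacy.

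## 6 Appendix

The Hoeffding, McDiarmid and Efron–Stein inequalities used below can be found in Boucheron, Lugosi and Massart (2013).

### 6.1 Proof of Lemma 3.1

**Sensitivity.** Fix the coins and the $\eta_i$. Replacing one record changes each fold average in (4) and (5) by at most $4/n$, uniformly in the optimization variables. The index sets and $\ell$ do not depend on the data. Hence $T$ changes by at most $\{4+4J(1+2\Lambda)+8J\Lambda'\}/n$, and so does its expectation $F_g$.

**Uniform deviation bounds.** Assume for now that $e\in\mathcal E$. Put $c_0=\gamma\circ e$, $\xi=\vartheta-c_0$ and $f=f_g$. Condition on the covariates. Let $|x|_\circ$ be the distance from $x$ to $2\pi\mathbb Z$, and let $\|w\|_n^2=\mathbb P_n|w|_\circ^2$. For $f$, and for differences of members of $\mathcal C$, this is the usual empirical norm.

We claim that there is a random $K\ge0$ with $P(K>r)\le\exp(-r)$ such that, with $b=(H+K)/n$, every $w\in\mathcal W$ satisfies

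$$
\mathbb P_m[\cos\xi-\cos(\xi-w)]\ge\tfrac1{30}\|w\|_n^2-C\{H\ell(w)/n+b\},\qquad m=0,1,\tag{14}
$$

$$
L_0(w):=\mathbb P_0[h'(O,c_0)\sin w]\le\|f\|_n^2+2\|w\|_n^2+C\{H\ell(w)/n+b\}.\tag{15}
$$

By (3), the left side of (14) has mean $\mathbb P_n[\rho(1-\cos w)/2]\ge\|w\|_n^2/15$. The mean of $L_0(w)$ is at most $\|f\|_n\|w\|_n$. In each of the three sums, the $i$th summand is bounded by $2|w(X_i)|_\circ/n$. By Hoeffding's inequality, each sum is within $\|w\|_n^2/30+Cx/n$ of its mean except with probability $2\exp(-x)$.

The functions of length $l\ge1$ have at most $\exp(2Hl)$ restrictions to the sample. Take $x=3Hl+r$ and sum over restrictions and lengths. Since $H\ge2$, the total failure probability is at most $\exp(-r)$, which proves the claim.

**Geometric decay along the chain.** Fix $c\in\mathcal C$, and put $\zeta=c-c_0$ and $b_\zeta=b+\|\zeta\|_n^2$. Let $v$ be one of $\pm\xi$ and $\pm(\xi-\zeta)$. Let $(w_j,c_j)$ maximize (4) at $v$, and define

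$$
A_j=\|w_j\|_n^2+\|c_j-c_0\|_n^2+H\ell(w_j)/n,\qquad \bar A_m=\sum_{j=m}^JA_j,\qquad A_{J+1}=0.
$$

Until $\Lambda$ is fixed, $C$ does not depend on it.

Shifting $v$ by $\zeta$ changes $\cos v-\cos(v-w)$ by at most $|\zeta||w|_\circ$. Also $\mathcal W=-\mathcal W$, with lengths preserved. Therefore (14) gives

$$
\mathbb P_1[\cos v-\cos(v-w)]\ge\tfrac1{60}\|w\|_n^2-C\{H\ell(w)/n+b_\zeta\}.
$$

Apply (14) also to $c_j-c_0$, whose length is at most 2. For large $\Lambda$, replacing $(w_j,c_j)$ by $(0,c_0)$ then increases the sum of the last three terms at level $j$ of (4) by at least

$$
\Lambda(A_j/60-Cb_\zeta).\tag{16}
$$

Let $G_j$ be the first term at level $j$. Since $|\sin(x-y)-\sin x+\sin y|\le|x|_\circ|y|_\circ$ and $h'$ is bounded and Lipschitz,

$$
|G_j-L_0(w_j)+L_0(w_{j+1})|\le C(A_j+A_{j+1}).\tag{17}
$$

This bound holds for any values of the optimization variables.

For $1\le m<J$, replace all pairs with $j>m$ by $(0,c_0)$. By (17), the sum $\sum_{j\ge m}G_j$ is within $C\bar A_m$ of $L_0(w_m)$ both before and after the replacement. The earlier $G_j$ do not change. Optimality and (16) give

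$$
\Lambda(\bar A_{m+1}/60-CJb_\zeta)\le C\bar A_m.
$$

Replacing all the pairs, and using (15), gives

$$
\Lambda(\bar A_1/60-CJb_\zeta)\le\|f\|_n^2+C\bar A_1+Cb.
$$

Fix $\Lambda$ so large that these imply $\bar A_{m+1}\le\bar A_m/2+CJb_\zeta$ and $\bar A_1\le\|f\|_n^2+CJb_\zeta$. Then

$$
\bar A_m\le2^{1-m}\|f\|_n^2+CJb_\zeta.\tag{18}
$$

Since $|f|\le1$ and $2^{-J}\le1/n$, we have $A_J\le CJb_\zeta$.

**Cancellation of the first-order error.** Let $(v,v+d)$ be $(\xi,\xi-\zeta)$ or $(-\xi,\zeta-\xi)$, or either pair in reverse order. Thus $d=\pm\zeta$. Add $d$ to $w_1,\dots,w_J$ in a maximizer at $v$, and use the result as a candidate at $v+d$. The cosine terms and $G_1,\dots,G_{J-1}$ are unchanged, and each length grows by at most 2. The change in $G_J$ is

$$
\mathbb P_0[h'(O,c_J)\{\sin(w_J+d)-\sin w_J\}].
$$

Because $|\sin(x+d)-\sin x-d|\le|x|_\circ|d|+d^2$, this is within $C(A_J+\|\zeta\|_n^2)$ of $\mathbb P_0[h'(O,c_0)d]$. Hence

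$$
U(v+d)-U(v)\ge\mathbb P_0[h'(O,c_0)d]-CJb_\zeta.
$$

The reversed pair gives the matching upper bound. So moving from $c_0$ to $c$ changes the correction term in $M$ by $-\mathbb P_0[h'(O,c_0)\zeta]$, up to $CJb_\zeta$. Taylor's formula for $h$ now yields an absolute constant $C_1$ with

$$
|M(c)-M(c_0)|\le C_1J\{b+\|c-c_0\|_n^2\}\qquad\text{for all }c\in\mathcal C.
$$

Take $\Lambda'=30C_1$. By (14), each maximum in (5) exceeds the value of its objective at $c_0$ by at most $CJb$. Therefore

$$
\Big|T-\mathbb P_0g(O,e(X))-\tfrac12\{U(\xi)-U(-\xi)\}\Big|\le CJb.\tag{19}
$$

**The symmetric term.** Represent each $\xi_i$ in $(-\pi,\pi]$. Condition further on the coins, on all variables in fold 0, and on $|\xi_i|$ in fold 1. By (3), the signs of the $\xi_i$ in fold 1 are independent and uniform. Thus $U(\xi)$ and $U(-\xi)$ have the same conditional law. The conditional second moment of half their difference is then at most the conditional variance of $U(\xi)$.

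Let $U^{(i)}$ be the value of $U(\xi)$ after flipping the $i$th sign. Reusing the maximizer at $\xi$ shows that

$$
U(\xi)-U^{(i)}\le\frac{4\Lambda}n\sum_j|w_j(X_i)|_\circ.
$$

By (18) with $\zeta=0$,

$$
\sum_i\{U(\xi)-U^{(i)}\}_+^2\le\frac Cn\Big(\sum_j\|w_j\|_n\Big)^2\le\frac Cn\big(\|f\|_n^2+J^3b\big).
$$

The Efron–Stein inequality bounds the conditional variance by the conditional mean of this quantity. We have $Eb^2\le C(H/n)^2$ and $J\le2H$. Together with (19), this gives

$$
\|T-\mathbb P_0g(O,e(X))\|_{L^2}\le C\big(\|f\|_{L^2}/\sqrt n+JH/n\big).
$$

Taking the conditional expectation given $D$ proves (6) when $e\in\mathcal E$.

**The general case.** Choose $e^*\in\mathcal E$ with $E|e-e^*|\le2H/n$. Generate $D^*$ with the same covariates and outcome regressions, but with propensity score $e^*$. Couple it to $D$ so that records differ independently, each with probability at most $2H/n$.

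The number of differing records has $L^2$ norm at most $CH$, and $\|\mathbb P_n|e-e^*|\|_{L^2}\le CH/n$. Passing from $D$ to $D^*$ therefore changes $F_g$ by at most $CJH/n$ in $L^2$, and the oracle average by at most $CH/n$. It changes $f$ by at most $3|e-e^*|$, and so changes $\|f\|_{L^2}/\sqrt n$ by at most $CH/n$. Applying the previous case to $D^*$ completes the proof. ∎

### 6.2 Proof of Theorem 3.4

We treat $\psi$; the argument for $\nu$ is the same. By Theorem 3.2, (2) and $\|R\|_{\rm op}\le d_0$,

$$
\{E\|RV_{g^\psi,B}-\hat\psi^{\rm or}\|_\omega^2\}^{1/2}\le Cd_0\big(\Delta_\mu/\sqrt n+H\log n/n\big).
$$

Step 3 of the algorithm is nonexpansive. It thus remains to bound the error when $y=\hat\psi^{\rm or}+\sigma Ru$.

By (8) and (9), the components that are not projected contribute expected squared error at most

$$
\sigma^2\sum_l2^l\lambda_l^2\le2(\sigma N)^2(S+1)^2W^2\le CL^2W^2.
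$$

If $k>N$, write $y_*=\Pi_{S+1}\hat\psi^{\rm or}$, which lies in $\mathcal K$. Let $z=\sigma\lambda_{S+1}\Pi_{S+1}u$, and let $\bar y$ be the projection of $y_*+z$ onto $\mathcal K$. The defining inequality of the projection gives

$$
\|\bar y-y_*\|_\omega^2\le\langle z,\bar y-y_*\rangle_\omega\le2\max_{y'\in\mathcal K}\langle z,y'\rangle_\omega.
$$

The last maximum is over $2Q$ centered Gaussian variables with standard deviations at most $\sigma\lambda_{S+1}G_0r_{S+1}$. By (8), $r_{S+1}^2\le2NW^2$. Hence

$$
E\|\bar y-y_*\|_\omega^2\le C\sigma N\sqrt{(S+1)\log(2Q)}\;W^2\le CL^2W^2.
$$

This proves (10). Each oracle vector has mean squared error at most $G_0^2d_0^2/n$, so (1) gives (11). ∎

### 6.3 Proof of Theorem 3.5

We use the two-point bound: if two laws are within total variation $1/2$ and have target vectors $y_0$ and $y_1$, any estimator has average squared error at least $\|y_0-y_1\|^2/8$.

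**Part (i).** This is a private Assouad argument (compare Acharya, Sun and Zhang, 2021). In each submodel below, $\nu$ is fixed. The loss is then $\|\tilde\psi-\psi\|_\omega$, where $\tilde\psi_j=\nu_j\tilde\tau_j$.

Fix $s\le N$ with $d_{s-1}>0$. By (7), we can successively choose $x_1,\dots,x_s$ so that each $t(x_i)$ is at distance at least $d_{s-1}/2$ from the span of its predecessors. Let $u_1,\dots,u_s$ be their Gram–Schmidt orthonormalization.

For $\varsigma\in\{-1,1\}^s$, generate a record as follows. It has type $i$ with probability $1/(6N)$ for each $1\le i\le s$, and type 0 otherwise. Type $i$ has $X=x_i$, and type 0 has $X=x_1$. Draw $Z$ from the given propensity score. For type 0, let $Y$ be a fair coin. For type $i$, set $Y=Z$ if $\varsigma_i=1$ and $Y=1-Z$ otherwise. Then

$$
\psi(\varsigma)=\frac1{6N}\sum_i\varsigma_i\,\phi(e(x_i))\,t(x_i).
$$

Flipping $\varsigma_i$ changes $1/(6\epsilon)$ records on average. The outputs of a private algorithm on neighbors are within total variation $\exp(\epsilon)-1+\delta\le3\epsilon$. The two output laws are therefore within total variation $1/2$.

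The flip changes $\langle\psi,u_i\rangle_\omega$ by at least $c_*d_{s-1}/N$. Apply the two-point bound in direction $u_i$, average over the other signs, and sum over $i$. The average squared risk is at least $c_*s\,d_{s-1}^2/N^2$. Maximizing over $s$ gives the term $W$.

For the other term, put all covariate mass at a point $x_*$ with $\|t(x_*)\|_\omega\ge d_0/2$. Take $\mu_0=1/2$ and $\mu_1=1/2\pm1/(8\sqrt n)$. By Pinsker's inequality, the two sample laws are within total variation $1/2$. The two-point bound gives $c_*d_0/\sqrt n$.

**Part (ii).** We use a sparse mixture, as in lower bounds for high-dimensional regression (Cai and Guo, 2017). Let $m=\lfloor\exp(H)\rfloor-1$ and $\kappa^2=(1-2a)^2H/(4n)$. Take $X=(x_*,X')$, with $X'$ uniform on $\{-1,1\}^m$. Let $\mathcal E$ consist of the constant $1/2$ and the functions $(1+\kappa x_l')/2$, $1\le l\le m$. Each is a logistic model.

With $\bar z=2z-1$ and $\bar y=2y-1$, define

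$$
P_0(z,y\mid x)=\frac{1+\kappa^2\bar z\bar y}4,\qquad P_l(z,y\mid x)=\frac{(1+\kappa\bar zx'_l)(1+\kappa\bar yx'_l)}4.
$$

The conditional treatment effect is identically $\kappa^2$ under $P_0$, and zero under each $P_l$. The likelihood ratios are

$$
\frac{dP_l}{dP_0}=1+\frac{\kappa x_l'(\bar z+\bar y)}{1+\kappa^2\bar z\bar y}.
$$

Under $P_0$, the product of two distinct ratios has mean one, and each ratio has second moment at most $1+2\kappa^2$. The chi-squared divergence of $m^{-1}\sum_lP_l^n$ from $P_0^n$ is thus at most

$$
\exp(2n\kappa^2)/m\le2\exp(-H/2)<1.
$$

Their total variation distance is at most $1/2$. Under all these laws, $\nu_j\ge t_j(x_*)\min\phi$. The two-point bound for the vector $(t_j(x_*)\tau_j)_j$ gives risk at least $c_*d_0\kappa^2$. ∎

### 6.4 Proof of Theorem 3.6

**Privacy.** For $q\ge2$, the convex function $\Phi=\|\cdot\|_q^2/2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$ (Ball, Carlen and Lieb, 1994). With $q^*$ the conjugate exponent, Theorem 2.1.5 of Nesterov (2018) then gives

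$$
\langle\nabla\Phi(y)-\nabla\Phi(y'),y-y'\rangle\ge\|\nabla\Phi(y)-\nabla\Phi(y')\|_{q^*}^2/(q-1).
$$

Write $V=V_{g,B}$. The minimizer in (13) satisfies $\hat y-V+R^\top z=0$, where $z=\nabla\Phi(R\hat y-F)$. Let $\Delta$ denote differences between neighboring data sets. Subtracting the two optimality conditions gives

$$
\begin{aligned}
\|\Delta\hat y\|_2^2-\langle\Delta V,\Delta\hat y\rangle&=-\langle\Delta z,R\Delta\hat y-\Delta F\rangle-\langle\Delta z,\Delta F\rangle\\
&\le-\frac{\|\Delta z\|_{q^*}^2}{q-1}+\|\Delta z\|_{q^*}\|\Delta F\|_q\ \le\ \frac q4\|\Delta F\|_q^2.
\end{aligned}
$$

Since $\|\cdot\|_q\le3\|\cdot\|_\infty$, Lemma 3.1 and Theorem 3.2 imply $\|\Delta\hat y\|_2\le C\sqrt q\log n/n$. The Gaussian mechanism and composition give $(\epsilon,\delta)$-DP.

**Part (i).** Take $g=g^\psi$ and $y_0=E[B(X)g(O,e(X))]$, so that $Ry_0=\psi$. Comparing the objective in (13) at $\hat y$ and $y_0$ gives

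$$
\|R\hat y-\psi\|_\infty\le\|V-y_0\|_2+4\|F-\psi\|_\infty.
$$

Each of $\|V-y_0\|_2$ and $|F_{t_jg}-\psi_j|$ has mean at most $C(n^{-1/2}+H\log n/n)$. Each changes by at most $C\log n/n$ when one record changes. McDiarmid's inequality and a union bound therefore control the right side by the first two terms of $\beta_\alpha$.

Each noise coordinate has standard deviation at most $\Gamma\sigma\sqrt q$, so a Gaussian union bound gives the third term. The same argument applies to $\nu$. Thus, with probability at least $1-\alpha$, all coordinates of $\tilde\psi-\psi$ and $\tilde\nu-\nu$ are at most $\beta_\alpha$ in absolute value.

On this event, $|\tilde\psi_j-\tau_j\tilde\nu_j|\le2\beta_\alpha$, so every interval covers. If $\nu_j\ge2\beta_\alpha$, its length is at most $4\beta_\alpha/\tilde\nu_j\le8\beta_\alpha/\nu_j$. Otherwise the trivial bound 2 suffices. The release does not depend on $\alpha$, so integrating the tail bound and using (1) gives the bound on $\mathcal R_{\max}$.

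**Part (ii).** Let $k\le N$. For positive weights $\omega$, write $W_\omega$ and $R_\omega$ for the quantities in (7) and (9). Let $\Sigma_\omega$ be twice the covariance matrix of $R_\omega u$, with $u$ as in Algorithm 1. The map $B$ in (9) has squared norm at most 2, so Cauchy–Schwarz shows that $\Sigma_\omega$ is feasible in (12). The noise calculation in Section 6.2 gives

$$
\sum_j\omega_j(\Sigma_\omega)_{jj}\le C(NW_\omega\log n)^2.
$$

The vectors that dominate the diagonal of some feasible $\Sigma$ form a closed convex subset of the nonnegative orthant. This set excludes the constant vector with entries $\Gamma^2/2$. By separation, there is a probability vector $\omega$ with $\sum_j\omega_j\Sigma_{jj}\ge\Gamma^2/2$ for every feasible $\Sigma$. Averaging $\omega$ with the uniform weights makes it positive and loses at most a factor of 2. For these weights,

$$
W_\omega\ge c_*\Gamma/(N\log n).
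$$

Finally, $\mathcal R_{\max}\ge\mathcal R_\omega$ for every $\omega$, and $\sup_\omega d_0=1$. Theorem 3.5 now gives all the stated lower bounds. ∎
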